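# Generating the whole weakly efficient set of semialgebraic and definable multiobjective problems by finitely many scalarizations

Claude

*Autonomous unpublished manuscript*

**Abstract** For a continuous multiobjective problem with positive objectives on a compact set, Gourion and Luc generate weakly efficient solutions whose limits dominate all the others. We give a method that keeps this property and, when the frontier of the problem lies in an algebraic hypersurface of unknown degree $d$, generates exactly the whole weakly efficient solution set. With $n$ objectives it stops after at most $3(34d)^n$ scalar problems, provided these are solved exactly and their complete optimal sets are available. For fixed $n$, the order $d^n$ is optimal among deterministic scalarization methods. If each scalar problem returns only one solution, the scalarizing functions still become exact after finitely many steps, but there is no stopping rule. Finite termination, without a bound, extends to problems definable in a fixed o-minimal structure with countable language. For general real analytic data, no deterministic scalarization method generates the whole set, even in the limit.

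**Keywords** Nonconvex multiobjective problem · Weakly efficient solution · Scalarization · Finite termination · Semialgebraic set

**AMS Subject Classification** 90C29 · 90C26 · 14P10

## 1 Introduction

Let $n\ge2$, let $O$ be the interior of $\mathbb R^n_+$, and put $\mathbf 1=(1,\dots,1)$. We write $a>b$ for $a-b\in O$ and $a\geqq b$ for $a-b\in\mathbb R^n_+$. The free disposal hull of $A\subseteq O$ is $A^\diamond=(A-\mathbb R^n_+)\cap\mathbb R^n_+$. A point $a\in A$ is weakly efficient if no $b\in A$ satisfies $b>a$. These points form the set $\mathrm{WMax}(A)$.

We study the problem
$$\text{Max } f(x)\quad\text{subject to } x\in X. \tag{VP}$$
Throughout, $X\subseteq\mathbb R^m$ is nonempty and compact, $f$ is continuous, and $A:=f(X)\subseteq O$. The weakly efficient solution set is $WS(f,X)=\{x\in X: f(x)\in\mathrm{WMax}(A)\}$.

A *scalarizing function* is a continuous $g:O\to\mathbb R$ which is weakly monotonic, that is, $a>b$ implies $g(a)>g(b)$. It defines the scalar problem
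$$\max\ g\circ f(x)\quad\text{subject to }x\in X. \tag{$P(g)$}$$
We denote its optimal value by $v(g)$, its solution set by $S(g\circ f,X)$, and the image of that set under $f$ by $E(g)$. Always $S(g\circ f,X)\subseteq WS(f,X)$.

Gourion and Luc [11, Theorem 4.1] construct scalarizing functions $g_k$, each from finitely many scalar problems, whose solution sets $S_k=S(g_k\circ f,X)$ satisfy
$$\limsup_{k\to\infty}S_k\subseteq WS(f,X),\qquad \mathrm{WMax}(A)\subseteq f\Big[\limsup_{k\to\infty}S_k\Big]-\mathbb R^n_+ . \tag{1}$$
Here the upper limit is the set of cluster points of sequences $x^k\in S_k$. The first inclusion can be strict, even when $X$ has three points (Sect. 5.1).

Later work on general nonconvex problems treats efficient solutions [12], enclosures of prescribed width [8], and limits as the tolerance tends to zero [9]; see [20] for a recent account. These methods are approximate. Exact methods are available for special classes, such as linear problems [3] and problems with finitely many efficient values [4, 15]. For explicit polynomial or rational data, semidefinite hierarchies approximate the Pareto curve [16] or the weakly efficient set [13]. With such data one can also describe $WS(f,X)$ by quantifier elimination [2], or find equations of the front by elimination [18]. Elimination works on the formulas for $X$ and $f$, in all $m$ variables. We know of no earlier method that obtains the whole of $WS(f,X)$ for general semialgebraic problems from the answers to finitely many scalar problems.

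Our goal is to replace (1) by the equality
$$S_k=WS(f,X)\quad\text{for a finite }k. \tag{2}$$
Call the boundary $\Gamma$ of $A^\diamond$ in $O$ the *frontier* of (VP). The *degree* $d$ of (VP) is the least degree of a nonzero polynomial vanishing on $\Gamma$, with $d=\infty$ if there is none. The degree is finite whenever $A$ is semialgebraic, so it is finite for polynomial and rational problems, with or without integer variables. For instance, the frontier in [11, Example 3] lies on one circle and four lines, so that $d\le6$.

We prove the following results. In all of them scalar problems are solved exactly, and only their number is counted.

- Our algorithm satisfies (1) for every problem. If $d<\infty$, it stops with (2) after at most $3(34d)^n$ scalar problems (Theorem 4.1). It is not told $d$, and the bound involves neither $m$ nor the size or separation of the pieces of $\Gamma$. Like the algorithm of [11, Sect. 4], it has access to the complete sets $E(g)$.
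- If $d<\infty$ and each scalar problem returns one solution only, (2) still holds for all large $k$ (Theorem 4.2).
- A variant stops with (2) on every problem definable in a given o-minimal structure with countable language (Theorem 4.3). This covers data built from polynomials, exponentials and logarithms with arbitrary real coefficients.
- Every deterministic scalarization method needs order $d^n$ scalar problems in the worst case (Theorem 5.1). On some analytic problem it fails even in the limit (Theorem 5.2).

The functions $h_\alpha$ and $H$ below are taken from [11, 17], and it is classical that $H$ scalarizes (VP) completely. The task is to find $H$. Several ideas come from other fields: reconstructing a body from probes [5], testing a conjecture and using a counterexample [1], taking the closure of the known points [14], and identification by enumeration [10]. The main new tools are a scalarizing function that locates the frontier near a path in one step (Lemma 3.1), a counting argument that reuses information across changes of the interpolating variety, and a definability result (Theorem 3.3).

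Section 2 builds semialgebraic approximations of $A^\diamond$ from finitely many frontier points. Section 3 supplies the scalarizing functions that correct them. Section 4 contains the algorithm and the main theorems. Section 5 gives examples and lower bounds.

## 2 Approximation by semialgebraic sets

A *gauge* is a positive, nondecreasing, positively homogeneous function on $O$. Examples are
$$h_\alpha(y)=\min_i\frac{y_i}{\alpha_i}\quad(\alpha\in O),\qquad H(y)=\min_{a\in A}\max_i\frac{y_i}{a_i}.$$
Since $y\geqq h_\alpha(y)\alpha$, every gauge $g$ satisfies
$$h_\alpha(y)\,g(\alpha)\le g(y)\le g(\alpha)/h_y(\alpha)\qquad(y,\alpha\in O). \tag{3}$$
Hence gauges are continuous and weakly monotonic. We write $(P_\alpha)$ for $(P(h_\alpha))$ and $t_\alpha$ for its optimal value.

**Proposition 2.1** *The following assertions hold.*

(i) *$\Gamma=\{y\in O:H(y)=1\}$ and $WS(f,X)=\{x\in X:H(f(x))=1\}=S(H\circ f,X)$.*

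(ii) *For $\alpha\in O$, one has $t_\alpha=1/H(\alpha)$ and $t_\alpha\alpha\in\Gamma$.*

(iii) *$E(g)\subseteq\Gamma$ for every scalarizing function $g$.*

(iv) *$g\le v(g)H$ for every gauge $g$.*

*Proof* For $y\in O$, the inequality $H(y)\le1$ means $y\in A^\diamond$, and $H(y)<1$ means $y<a$ for some $a\in A$. With the continuity and homogeneity of $H$, this gives (i), and (iii) follows. Assertion (ii) is obtained by taking reciprocals in the definition of $H$. Finally, $y/H(y)\leqq a$ for some $a\in A$, so $g(y)/H(y)\le g(a)\le v(g)$. □

Let $Z\subseteq\Gamma$ be finite and nonempty. Consider the open sets
$$Z^-=\{y\in O: y<z\text{ for some }z\in Z\},\qquad Z^+=\{y\in O:y>z\text{ for some }z\in Z\}.$$
Then $H<1$ on $Z^-$ and $H>1$ on $Z^+$.

For an integer $r\ge1$, let $V_r(Z)$ be the space of polynomials of degree at most $r$ that vanish on $Z$. Let $Y_r(Z)$ be their common zero set. When $V_r(Z)\ne\{0\}$, this set is closed and nowhere dense. We then call the connected components of $O\setminus Y_r(Z)$ the *chambers* of $(Z,r)$. A chamber is

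- *inner* if it meets $Z^-$ but not $Z^+$;
- *outer* if it meets $Z^+$ but not $Z^-$;
- *mixed* if it meets both;
- *blank* if it meets neither.

**Lemma 2.2** *Let $Z\subseteq Z'\subseteq\Gamma$ be finite and nonempty, with $V_r(Z')\neq\{0\}$.*

(i) *The pair $(Z,r)$ has at most $(17r)^n$ chambers.*

(ii) *If $j$ chambers of $(Z,r)$ meet $Z'^-\cup Z'^+$, then $(Z',r)$ has at least $j$ nonblank chambers.*

*Proof* We use Warren's theorem [21]: for $j\ge n$ real polynomials of degree at most $r$ in $n$ variables, the set where none vanishes has at most $(4\mathrm e\,rj/n)^n$ connected components. Apply it to $y_1,\dots,y_n$ and a nonzero $P\in V_r(Z)$. Every chamber contains one of these components, and $4\mathrm e(n+1)/n<17$. This proves (i).

If a chamber of $(Z,r)$ meets the open set $Z'^-\cup Z'^+$, it does so at a point outside the nowhere dense set $Y_r(Z')$. The chamber of $(Z',r)$ through this point is nonblank. It is contained in the given chamber because $Y_r(Z)\subseteq Y_r(Z')$. This proves (ii). □

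**Lemma 2.3** *Suppose that every chamber of $(Z,r)$ is inner or outer. Let $K$ be the union of the inner chambers and $L$ the union of the outer ones. Suppose also that there are no $\alpha\in K$ and $\beta\in L$ with $\beta<\alpha$. Then*
$$g(y)=\inf_{a\in K}\max_i\frac{y_i}{a_i} \tag{4}$$
*is a semialgebraic gauge. If $z\in\Gamma$ and $g(z)\ne1$, then some chamber of $(Z,r)$ meets both $(Z\cup\{z\})^-$ and $(Z\cup\{z\})^+$.*

*Proof* The set $K$ is open and semialgebraic, and contains the nonempty set $Z^-\setminus Y_r(Z)$. So $g$ is finite, semialgebraic, nondecreasing and positively homogeneous. Moreover, $g(y)<1$ exactly when $y<a$ for some $a\in K$. Thus $g<1$ on $K$ and $g\ge1$ on $L$. Since $K\cap Z^+=\emptyset$, we also have $g(z^0)\ge1$ for $z^0\in Z$. Hence $g\ge h_{z^0}>0$.

If $g(z)>1$, the open set $\{y\in O:y<z,\ g(y)>1\}$ is nonempty. It has a point outside $Y_r(Z)$, and this point lies in an outer chamber. If $g(z)<1$, the set $\{y\in O:y>z,\ g(y)<1\}$ meets an inner chamber for the same reason. In either case that chamber has the required property. □

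## 3 Scalarizing functions

A mixed chamber contains a frontier point, and such a point imposes a new linear condition on $V_r(Z)$. Searching for it by bisection would take a number of steps that depends on the width of the chamber. The next lemma needs one scalar problem.

**Lemma 3.1** *Let $\Omega\subseteq O$ be open and connected, and let $a,b\in\Omega$ satisfy $H(a)<1<H(b)$. From $\Omega,a,b$ alone one can construct a semialgebraic scalarizing function $g$ such that any single element of $E(g)$ yields a point of $\Gamma\cap\Omega$.*

*Proof* Take a piecewise affine path $c:[0,1]\to\Omega$ from $a$ to $b$. Choose an integer $p\ge1$ with $p/2>c_i'(s)/c_i(s)$ on every piece and for every $i$. Every coordinate of $c(s)/(1+s)^p$ is then strictly decreasing. By compactness there is an integer $q\ge1$ such that
$$t\,c(s)\in\Omega\qquad(0\le s\le1,\ \ 1\le t\le2^{p/q}). \tag{5}$$
Define
$$\psi(s,t)=\min\{(1+s)^pt,\ t^{q+1}\},\qquad g(y)=\max_{0\le s\le1}\psi\big(s,h_{c(s)}(y)\big).$$
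The function $\psi$ is continuous and strictly increasing in $t>0$. Hence $g$ is a scalarizing function, and it is semialgebraic.

Put $\tau(s)=t_{c(s)}=1/H(c(s))$. This function is continuous, with $\tau(0)>1>\tau(1)$. Exchanging the two maxima gives
$$v(g)=\max_{0\le s\le1}\psi(s,\tau(s)).$$
Let $y^*\in E(g)$, and let $s^*$ attain the maximum that defines $g(y^*)$. We have $h_{c(s^*)}(y^*)\le\tau(s^*)$, while
$$\psi\big(s^*,h_{c(s^*)}(y^*)\big)=v(g)\ge\psi(s^*,\tau(s^*)).$$
Therefore $h_{c(s^*)}(y^*)=\tau(s^*)$, and $s^*$ maximizes $\psi(s,\tau(s))$. Since $\psi(0,\tau(0))>1$, it follows that $\tau(s^*)>1$. In particular $s^*<1$.

Suppose that $\tau(s^*)>2^{p/q}$. For $s$ near $s^*$ we then have
$$\psi(s,\tau(s))=(1+s)^p\tau(s)=\frac1{H\big(c(s)/(1+s)^p\big)}.$$
The right side is strictly increasing in $s$, which contradicts the maximality of $s^*$. So $1<\tau(s^*)\le2^{p/q}$. By (5) and Proposition 2.1(ii), the point $h_{c(s^*)}(y^*)\,c(s^*)$ belongs to $\Gamma\cap\Omega$. □

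We next test whether a given gauge $g$ equals $H$.

**Procedure (T).** Solve $(P(g))$.

- If $v(g)\ne1$, return any $z\in E(g)$.
- If $v(g)=1$ and some $\alpha\in O$ with $g(\alpha)=1$ lies outside $E(g)^\diamond$, solve $(P_\alpha)$ and return $z=t_\alpha\alpha$.
- Otherwise accept $g$.

**Lemma 3.2** *If $g=H$, Procedure (T) accepts $g$. If $g\neq H$, it returns a point $z\in\Gamma$ with $g(z)\ne1$.*

*Proof* In the first case of the procedure, $z\in\Gamma$ and $g(z)=v(g)\neq1$.

In the second case $\alpha\notin A^\diamond$. Indeed, $\alpha\leqq a\in A$ would give $1=g(\alpha)\le g(a)\le1$, so $a\in E(g)$. Hence $z\in\Gamma$ and $g(z)=t_\alpha<1$. In both of these cases $g\ne H$.

In the last case $H\le1$ on $\{g=1\}$, so $H\le g$ by homogeneity. Proposition 2.1(iv) gives $g\le H$. □

From now on, $u^1,u^2,\dots$ is a fixed enumeration of the rational points of $O$. The rest of this section is needed only for Theorem 4.3.

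Let $\mathcal R$ be an o-minimal expansion of the ordered real field. "Definable" allows arbitrary real parameters, and "$M$-definable" allows parameters from $M\subseteq\mathbb R$ only. We use the cell decomposition theorem [6, Chap. 3]: an $M$-definable subset of $\mathbb R^l$ is a finite union of $M$-definable cells. Cells are connected Borel sets. A cell that is not open has measure zero, and some coordinate projection to $\mathbb R^{l-1}$ is injective on it.

**Theorem 3.3** *If $A$ is definable in $\mathcal R$, then for some $j$ the function $H$ is definable using only the parameters $t_{u^1},\dots,t_{u^j}$.*

*Proof* Put $M=\{t_{u^k}:k\ge1\}$. Since a formula has finitely many parameters, it suffices to show that $H$ is $M$-definable.

Write $H=F(\theta,\cdot)$, where $F:\mathbb R^l\times O\to\mathbb R$ is $M$-definable, $\theta\in\mathbb R^l$, and $l$ is minimal. Being a gauge is a first order condition. After replacing $F(\eta,\cdot)$ by $y\mapsto y_1$ where it fails, we may assume that every $F(\eta,\cdot)$ is a gauge. Suppose that $l\ge1$.

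We claim that $\theta$ is interior to every $M$-definable set containing it. Otherwise $\theta$ lies in an $M$-definable cell that is not open. Then $\theta$ is definable from $M$ and $l-1$ of its coordinates, contrary to the minimality of $l$.

For rational $u\in O$, apply the claim to $\{\eta:F(\eta,u)=1/t_u\}$. It shows that $F(\cdot,u)$ is constant near $\theta$. By (3), for $\eta$ in that neighborhood,
$$h_u(y)H(u)\le F(\eta,y)\le H(u)/h_y(u).$$
Both bounds tend to $H(y)$ as $u\to y$. So $F(\cdot,y)$ is continuous at $\theta$ for every $y\in O$.

Let $W$ be the set of pairs $(\eta,y)$ such that $F(\cdot,y)$ is constant on no neighborhood of $\eta$. Consider the points $\eta$ with these two properties:

(a) $F(\cdot,y)$ is continuous at $\eta$ for every $y\in O$;

(b) $\{y:(\eta,y)\in W\}$ has empty interior.

They form an $M$-definable set containing $\theta$. By the claim, this set contains an open ball $U$ around $\theta$.

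The sets in (b) have measure zero. By Fubini's theorem, $\{\eta\in U:(\eta,y)\in W\}$ has measure zero for almost every $y$. Fix such a $y$. The complement of this set in $U$ is dense and definable, so it has finitely many components, and $F(\cdot,y)$ is constant on each. By (a), $F(\cdot,y)$ takes finitely many values on $U$, and is therefore constant there.

Choose a rational $\eta\in U$. The continuous functions $F(\eta,\cdot)$ and $H$ agree almost everywhere, hence everywhere. So $H$ is $M$-definable, which contradicts $l\ge1$. □

## 4 Solving problem (VP)

The algorithm keeps a finite set $Z\subseteq\Gamma$ and a trial degree $r$. Chambers, and the sets $K$ and $L$, refer to the current pair $(Z,r)$.

**Step 1** (initialization). Solve $(P_{\mathbf 1})$. Put $Z=\{t_{\mathbf 1}\mathbf 1\}$, $r=1$, $g_0=0$ and $k=1$.

**Step 2.** While $V_r(Z)=\{0\}$, double $r$. Solve $(P_{u^k})$ and put $g_k=\max\{g_{k-1},\,h_{u^k}/t_{u^k}\}$.

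**Step 3.** Carry out the first applicable case.

(3a) If some chamber is mixed, find a point $z\in\Gamma$ in it by Lemma 3.1.

(3b) If some chamber is blank, choose $\alpha$ in it, solve $(P_\alpha)$ and put $z=t_\alpha\alpha$.

(3c) If there are $\alpha\in K$ and $\beta\in L$ with $\beta<\alpha$, solve $(P_\alpha)$ and put $z=t_\alpha\alpha$.

(3d) Otherwise apply (T) to the gauge $g$ of (4), and replace $g_k$ by $\max\{g_k,\,g/v(g)\}$. If $g$ is accepted, stop. If not, let $z$ be the point returned.

**Step 4.** Add $z$ to $Z$, increase $k$ by one and return to Step 2.

If the algorithm stops at iteration $k$, we put $g_j=g_k$ for $j>k$. We write $S_k=S(g_k\circ f,X)$. Our main result is the following.

**Theorem 4.1** *Let $X$ be nonempty and compact, and let $f$ be continuous with $f(X)\subseteq O$. Then:*

(i) *$S_k=\{x\in X:g_k(f(x))=1\}\subseteq S_{k+1}\subseteq WS(f,X)$ for all $k\ge1$.*

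(ii) *Both inclusions in (1) hold.*

(iii) *If the algorithm stops at iteration $k$, then $g_k=H$, and*
$$S_k=WS(f,X),\qquad f(S_k)=\mathrm{WMax}(f(X)).$$

(iv) *The algorithm stops if and only if the degree $d$ of (VP) is finite. In that case it solves at most $3(34d)^n$ scalar problems.*

*Proof* The functions $g_k$, $k\ge1$, are gauges. By Proposition 2.1(iv),
$$h_{u^1}/t_{u^1}\le g_k\le g_{k+1}\le H.$$
Hence $v(g_k)=1$, and (i) follows. Assertion (iii) follows from Lemma 3.2 and Proposition 2.1(i).

The first inclusion in (1) holds because $WS(f,X)$ is closed. For the second, by (iii) we may assume that the algorithm does not stop. Let $y\in\mathrm{WMax}(A)$ and choose a subsequence $u^{k_j}\to y$. A solution $x^j$ of $(P_{u^{k_j}})$ belongs to $S_{k_j}$, and
$$f(x^j)\geqq u^{k_j}/H(u^{k_j})\longrightarrow y.$$
Any cluster point $x$ of $(x^j)$ satisfies $f(x)\geqq y$. This proves (ii).

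If the algorithm stops, $H$ is semialgebraic. Then $\Gamma$ is semialgebraic with empty interior, so $d<\infty$.

Conversely, let $d<\infty$, and let $\rho$ be the least of the numbers $1,2,4,\dots$ with $\rho\ge d$. Then $\rho\le2d-1$. As $Z\subseteq\Gamma$, the space $V_\rho(Z)$ is never zero, so $r\le\rho$ throughout. Put
$$N=\binom{\rho+n}{n}\le(\rho+1)^n\le(2d)^n .$$

*Iterations of types (3a), (3c) and (3d).* Call an iteration *productive* if its point $z$ lies outside the current set $Y_r(Z)$. Some polynomial in $V_r(Z)\subseteq V_\rho(Z)$ is then nonzero at $z$, so adding $z$ lowers $\dim V_\rho(Z)$. There are thus at most $N-1$ productive iterations. Every iteration of type (3a) is productive.

After an iteration of type (3c), or a nonfinal one of type (3d), some current chamber meets both $(Z\cup\{z\})^-$ and $(Z\cup\{z\})^+$. For (3d), this follows from Lemmas 3.2 and 2.3. For (3c), if $t_\alpha\ge1$ then $\beta<z$, and we take the outer chamber of $\beta$. If $t_\alpha<1$ then $\alpha>z$, and we take the inner chamber of $\alpha$.

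If such an iteration is not productive, it changes neither $V_r(Z)$, nor $r$, nor the chambers. The next iteration then finds a mixed chamber and is productive. So at most $2N-1$ iterations are of types (3a), (3c) or (3d).

*Iterations of type (3b).* Consider the iterations in which Step 3 uses a given value of $r$. By Lemma 2.2(ii), the number of nonblank chambers never decreases from one of them to the next.

In case (3b), the chosen blank chamber meets $(Z\cup\{z\})^-\cup(Z\cup\{z\})^+$. Indeed, $\alpha>z$ if $t_\alpha<1$, and $(1-\varepsilon)\alpha<z$ for small $\varepsilon>0$ if $t_\alpha\ge1$. So, if $r$ is retained, the number of nonblank chambers increases. At the $j$th iteration of type (3b) with this $r$, there are therefore at least $j-1$ nonblank chambers and one blank chamber. Lemma 2.2(i) gives $j\le(17r)^n$. Summing over $r=1,2,4,\dots,\rho$ gives at most $\frac43(34d)^n$ iterations of type (3b).

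The algorithm therefore stops. An iteration of type (3b) solves two scalar problems, and any other iteration at most three. The total is at most
$$1+3(2N-1)+\tfrac83(34d)^n\le6(2d)^n+\tfrac83(34d)^n\le3(34d)^n. \qquad\square$$

The complete set $E(g)$ is used only in the second and third cases of (T). As noted in [11], solvers usually supply one solution. The following *one-solution variant* needs no more than that. When $v(g)=1$ in (3d), take $z=t_{u^k}u^k$ if $g(t_{u^k}u^k)\ne1$. Otherwise leave $Z$ unchanged and call the iteration *idle*. The updates of $g_k$ are as before, and the variant never stops.

**Theorem 4.2** *The one-solution variant satisfies assertions (i) and (ii) of Theorem 4.1. If $d<\infty$, the following also hold.*

(i) *At most $2(34d)^n$ iterations are not idle. For all large $k$, $g_k=H$ and $S_k=WS(f,X)$.*

(ii) *Suppose instead that the $u^k$ are drawn independently from a Borel probability measure $\mu$ on $O$, and that all choices are measurable functions of the draws made so far. Then*
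$$\mathbb E\,\mu\{y\in O:g_k(y)\ne H(y)\}\le\frac{2(34d)^n}{k}.$$

*Proof* The proofs of Theorem 4.1(i) and (ii) are unchanged. Whatever the points $u^k$ are, an iteration of type (3d) that is not idle yields $z\in\Gamma$ with $g(z)\ne1$. The preceding count thus applies to the iterations that are not idle. It bounds their number by $2N+\frac43(34d)^n\le2(34d)^n$.

From some point on, all iterations are idle and use the same gauge $g$, with $v(g)=1$ and $g(u^k)=H(u^k)$. Every tail of the rational sequence is dense in $O$. So $g=H$, and hence $g_k=H$. This proves (i).

For (ii), put $\Delta_k=\{g_k\ne H\}$. Let $\pi_k$ be the probability, given $u^1,\dots,u^{k-1}$, that iteration $k$ is not idle. These draws determine the type of the iteration and, in case (3d), the gauge $g$. If the type is (3d) and $v(g)=1$, then $g\le g_k\le H$, so
$$\pi_k=\mu\{g\ne H\}\ge\mu(\Delta_k).$$
In every other case $\pi_k=1$. The sets $\Delta_k$ decrease, and therefore
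$$k\,\mathbb E\,\mu(\Delta_k)\le\sum_{j\le k}\mathbb E\,\pi_j\le2(34d)^n. \qquad\square$$

A weakly efficient solution $x$ is absent from $S_k$ exactly when $f(x)\in\Delta_k$. So (ii) bounds the measure of a cone containing the values of all missing solutions.

Now fix an o-minimal expansion $\mathcal R$ of the real field whose language is countable. By [7], one may take the real field with the exponential and any countable family of restricted analytic functions.

List all formulas in the variables $(y,t)\in\mathbb R^n\times\mathbb R$ with symbols for the numbers $t_{u^j}$. By repeating formulas, arrange that the $k$th uses only $t_{u^1},\dots,t_{u^k}$. If it defines the graph of a gauge, call that gauge $\gamma_k$. Otherwise put $\gamma_k=h_{\mathbf 1}$. The *$\mathcal R$-variant* of the algorithm adds one instruction at the end of Step 2: apply (T) to $\gamma_k$, replace $g_k$ by $\max\{g_k,\gamma_k/v(\gamma_k)\}$, and stop if $\gamma_k$ is accepted.

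**Theorem 4.3** *The $\mathcal R$-variant satisfies assertions (i)–(iii) of Theorem 4.1. It stops whenever $f(X)$ is definable in $\mathcal R$. For such problems the functions*
$$\hat g_k=\max_{j\le k}\gamma_j/v(\gamma_j),$$
*which depend only on optimal values, also satisfy $S(\hat g_k\circ f,X)=WS(f,X)$ for all large $k$.*

*Proof* By Proposition 2.1(iv), $\gamma_j/v(\gamma_j)\le H$ for all $j$. So the proofs of Theorem 4.1(i)–(iii) apply. If $f(X)$ is definable, Theorem 3.3 gives $\gamma_j=H$ for some $j$. By Lemma 3.2, the variant stops no later than iteration $j$. Also $\hat g_k=H$ for $k\ge j$. □

We add three comments on the scope of these results.

(a) *Work between scalar problems.* Apart from the inclusion test in (T), the basic algorithm handles only semialgebraic objects built from the points already found. Linear algebra and the algorithms of [2] suffice for this in exact real arithmetic. We claim no bound on their running time. For a general $\mathcal R$, we do not claim that the list $(\gamma_k)$ is effectively computable.

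(b) *The stopping rule needs more than one solution per problem.* Let $f$ be the identity on $X=\{y\in[1,2]^2:y_1+y_2=3\}$. After any finite number of one-solution answers, delete an open subsegment containing none of them. Then add the componentwise minimum of its endpoints. The new point is weakly efficient. It is strictly below the deleted midpoint, so it solves none of the scalar problems posed, and all the answers remain valid. The new problem has degree at most $5$. Hence the index from which (2) holds in Theorem 4.2 cannot be bounded in terms of $n$ and $d$.

(c) *Special classes.* For finite outcome sets, the specialized bounds of [4, 15] for finding the efficient values are smaller than ours. The optimality proved below concerns all problems of degree at most $d$.

## 5 Examples and lower bounds

A *scalarization method* is a deterministic rule that selects scalarizing functions $g^1,g^2,\dots$ one after another. After selecting $g^k$, it receives $S(g^k\circ f,X)$ and the restriction of $f$ to that set. It has no other access to the problem, and its computations are unrestricted. Once their free choices are fixed, the algorithm of [11] and the algorithms of Theorems 4.1 and 4.3 are of this kind.

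### 5.1 A problem with three points

Let $f$ be the identity on $X=\{(1,3),(2,1),(1,1)\}$. All three points are weakly efficient. The algorithm of [11] starts with the vertex $(2,3)$.

Consider a vertex $\alpha=(p,q)$ with $1<p\le2$, $1<q\le3$ and $\log p/\log q$ irrational. Then $t_\alpha=1/\min\{p,q\}$. If $p<q$, the vertex is replaced by $(1,q)$ and $(p,q/p)$. If $p>q$, it is replaced by $(p,1)$ and $(p/q,q)$. In each case the first new vertex lies in $A^\diamond$, and the second has the same properties as $\alpha$. The method thus runs the subtractive Euclidean algorithm on $\log2$ and $\log3$.

Every outer approximation therefore has a vertex strictly above $(1,1)$. By [11, Theorem 3.4(ii)], every scalarizing function of that paper is less than $1$ at $(1,1)$, and this solution is never generated. The frontier lies on four lines, so our algorithm stops and returns all three points.

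### 5.2 Problems of given degree

**Theorem 5.1** *Let $d\ge2^{n+1}$, $r=\lfloor d/2^{n+1}\rfloor$ and $N=\binom{r+n}{n}$. For every scalarization method there is a problem of degree at most $d$, with $X$ semialgebraic and $f$ the identity, on which the first $N-1$ solution sets do not cover $WS(f,X)$. Hence at least $(d/2^{n+1})^n/n!$ scalar problems are needed in the worst case.*

*Proof* Put $B=[1,3]^n$ and $\ell(y)=\sum_iy_i-n-1$. Let $\mathcal P$ be the set of polynomials $P$ of degree at most $2r$ such that $|P-\ell|<1/2$ on $B$ and all first partial derivatives of $P$ are positive on $B$. This set is open among polynomials of degree at most $2r$.

For $P\in\mathcal P$, put $X_P=\{y\in B:P(y)\le0\}$. Then $P(\mathbf 1)<0$ and $X_P\subseteq[1,5/2]^n$. If $y\in B$ and $P(y)<0$, then $y+\varepsilon\mathbf 1\in X_P$ for small $\varepsilon>0$. Since $P$ is increasing on $B$, the weakly efficient set of $X_P$ is $F_P=\{y\in B:P(y)=0\}$.

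Let $y$ be on the frontier of $X_P$, and let $\hat y$ be the componentwise maximum of $y$ and $\mathbf 1$. Then $\hat y\in X_P$. No point of $X_P$ is strictly above $y$, so $P(\hat y)=0$. Thus $y$ is a zero of one of the $2^n-1$ polynomials obtained from $P$ by setting a proper subset of the variables equal to $1$. None of them vanishes at $\mathbf 1$. The degree of the problem is therefore at most $(2^n-1)2r\le d$.

Call $P\in\mathcal P$ *rich* if no nonzero polynomial of degree at most $r$ vanishes on $F_P\cap\operatorname{int}B$. This is an open condition. Indeed, it says that some $N$ points of this set have a nonsingular interpolation matrix, and by the implicit function theorem nearby polynomials have zeros near these points.

For small $\varepsilon>0$, the polynomial $P_0=\ell+\varepsilon y_1^{r+1}$ is rich. Its zeros in $\operatorname{int}B$ form a nonempty open piece of a polynomial graph over $(y_1,\dots,y_{n-1})$. Division in the variable $y_n$ shows that any polynomial vanishing there is a multiple of $P_0$, whose degree is $r+1$.

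We now answer the method. For $k=1,\dots,N-1$, let $T_k$ be the set of maximizers of $g^k$ on $X_{P_{k-1}}$, and pick $y^k\in T_k$. Take a basis of the polynomials of degree at most $r$ vanishing at $y^1,\dots,y^k$. Let $Q_k$ be the sum of their squares and $Y_k$ the zero set of $Q_k$. Put
$$P_k=P_{k-1}+\varepsilon_kQ_k,$$
with $\varepsilon_k>0$ so small that $P_k$ belongs to $\mathcal P$ and is rich. Report $T_k\cap Y_k$ as the solution set.

Let $P=P_{N-1}$. The sets $Y_k$ increase with $k$, so $P-P_{k-1}$ is nonnegative and vanishes exactly on $Y_k$. Hence $X_P\subseteq X_{P_{k-1}}$. Since $P_{k-1}=0$ on $T_k$, we have $T_k\cap X_P=T_k\cap Y_k$, and this set contains $y^k$. It is therefore the set of maximizers of $g^k$ on $X_P$. So every answer is correct for $X_P$.

All the answers lie in $Y_{N-1}$. A nonzero polynomial of degree at most $r$ vanishes on this set, because only $N-1$ linear conditions were imposed. Since $P$ is rich, the answers do not cover $F_P$. The last assertion follows from $N\ge(r+1)^n/n!$. □

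### 5.3 Analytic problems

**Theorem 5.2** *Let $n\ge2$ and $X=[1,2]^2$. For every scalarization method there are a real analytic $f:\mathbb R^2\to\mathbb R^n$ with $f(X)\subseteq O$ and a point $x\in WS(f,X)$ outside the closure of $\bigcup_kS(g^k\circ f,X)$. For $n\ge3$ they can be chosen so that $f(x)$ is also outside the closure of $\bigcup_kE(g^k)$.*

*Proof* First let $n=3$. Take $c\in[1,2]$ and an analytic function $\varphi$ with $0\le\varphi\le1/2$ and $|\varphi'|\le1/2$ on $[1,2]$. Put
$$f(s,w)=(1+s,\ 4-s,\ 1+w)-\big[\varphi(s)+(2-w)(s-c)^2\big]\mathbf 1 .$$
Then $f(X)\subseteq O$. The curve $\zeta_\varphi(s)=f(s,2)$ does not depend on $c$. Its first coordinate is strictly increasing and its second is strictly decreasing.

For $w<2$ and $s\ne c$, we have $f(s,w)<\zeta_\varphi(s)$. Also $f(c,w)\leqq\zeta_\varphi(c)$, with equality in the first two coordinates. It follows that $x=(c,1)$ is weakly efficient and that $f(x)\notin\zeta_\varphi([1,2])$.

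Let $T(g,\varphi)$ be the set of maximizers of $g\circ\zeta_\varphi$ on $[1,2]$. The same inequalities show that, for every scalarizing function $g$,
$$c\notin T(g,\varphi)\quad\Longrightarrow\quad S(g\circ f,X)=T(g,\varphi)\times\{2\}. \tag{6}$$

We may assume that the method selects infinitely many functions, by repeating its last one if it stops. Start with $\varphi_0=0$. Given $g^k$, pick $s_k\in T(g^k,\varphi_{k-1})$ and put
$$T_k=T(g^k,\varphi_{k-1})\cap\{s_1,\dots,s_k\},\qquad \varphi_k(s)=\varphi_{k-1}(s)+\varepsilon_k\prod_{j\le k}(s-s_j)^2 .$$
Choose $\varepsilon_k>0$ so that the added term and its derivative have modulus at most $2^{-k-1}$ on the complex disc $|s|\le k+1$. Report the set $T_k\times\{2\}$, with the values of $\zeta_{\varphi_{k-1}}$ on $T_k$.

The limit $\varphi=\lim\varphi_k$ is entire and obeys the required bounds. On $[1,2]$, the difference $\varphi-\varphi_{k-1}$ vanishes at $s_1,\dots,s_k$ and is positive elsewhere. By weak monotonicity, $T(g^k,\varphi)=T_k$.

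Choose $c$ different from every $s_j$. By (6), all the answers are correct for the resulting $f$. All solutions obtained lie in the compact set $[1,2]\times\{2\}$, and all their values lie in the compact set $\zeta_\varphi([1,2])$. These sets omit $x$ and $f(x)$ respectively.

For $n>3$, repeat the third objective. For $n=2$, delete it; the argument for $x$ is unchanged. □

These problems are all definable in the o-minimal structure generated by all restricted analytic functions [7]. So the countability assumption in Theorem 4.3 cannot be removed.

## 6 Conclusion

For problems with an algebraic frontier of degree $d$, the asymptotic inclusions of Gourion and Luc can be strengthened to the equality $S(g_k\circ f,X)=WS(f,X)$ at a finite step. For a fixed number of objectives, the deterministic worst-case cost of this equality is of order exactly $d^n$ scalar problems with complete optimal sets. Finite termination persists in every o-minimal expansion of the real field with countable language, while analytic data alone do not even allow convergence to the whole set. The results depend on exact solutions of the scalar problems. Their behavior under solver errors, and the best dependence of the constants on $n$, remain open.
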